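\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{approach}{Approach}
\newtheorem{construction}{Construction}

\begin{document}
\title{Lower bounds for solving smooth min-max problems by deterministic mixed oracle algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for deterministic mixed oracle algorithms}
\institute{}
\maketitle

\begin{abstract}
In this paper we ask how far the known complexity bounds for min-max problems with a mixed oracle can be improved. Such an oracle gives gradients in the outer variable $x\in\R^{n_x}$ and only function values for the inner variable $y\in\R^{n_y}$. For smooth strongly-convex-strongly-concave problems, the bound of Gladin et al. on the number of values contains the term $n_y\kappa$, where $\kappa=L_{xy}/\sqrt{\mu_x\mu_y}$ measures the coupling. A bilinear coupling is revealed by $n_y+1$ gradients. Nevertheless, we prove that a deterministic method needs $\Omega(n_y\kappa\ln(1/\eps))$ values to reach a small accuracy $\eps$, even if it is given on the order of $\eps n_y^2/(\kappa^4\ln^7n_y)$ gradients. This holds for $\kappa\ge4$, with both block condition numbers equal to two, when both dimensions are at least of order $\kappa^4/\eps$ times a power of $\ln n_y$. On this class the result is sharp in three respects. The number of values is optimal for $\eps\le1/\kappa$. The exponent two in the number of gradients cannot be increased. Determinism cannot be dropped: for $n_x\le n_y$ a randomized method needs only $\widetilde O(n_y)$ calls in total.
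\end{abstract}

\section{Introduction}
In this paper we study smooth min-max problems whose two blocks of variables are accessed in different ways. A method may ask for the gradient with respect to the outer block $x\in\R^{n_x}$, or for the value of the objective. The gradient with respect to the inner block $y\in\R^{n_y}$ is not available. This situation arises, for example, when a model is trained against an adversary who sees it as a black box.

Our starting point is the work of Gladin, Sadiev, Gasnikov, Dvurechensky, Beznosikov and Alkousa \cite{gladin}. Write
\[
\kappa_x=\frac{L_{xx}}{\mu_x},\qquad \kappa_y=\frac{L_{yy}}{\mu_y},\qquad \kappa=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}
\]
for the condition numbers of the two blocks and of the coupling. Their bounds on the number of function values are $\widetilde O(n_y\sqrt{\kappa_x\kappa_y+\kappa^2})$ for a large outer dimension and $\widetilde O(n_xn_y\sqrt{\kappa_y})$ for a small one, where $\widetilde O$ hides logarithmic factors. Even when the inner problem is well conditioned, its cost $n_y$ is paid $\kappa$ or $n_x$ times. This looks wasteful, because gradients in $x$ also carry information about $y$. If the coupling is $\ip{x}{By}$, then $n_y+1$ of them determine $B$.

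Existing lower bounds do not decide whether this repetition can be avoided. With gradients in both blocks, $\Omega(\kappa\ln(1/\eps))$ calls are necessary \cite{zhz}, and the optimal dependence on all three condition numbers is known \cite{podlipnova}. For minimization from exact values, bounds that grow with the dimension were obtained in \cite{kerger,zhang,wu,dorn}. For linear systems, $\Omega(n)$ one-sided matrix-vector products are necessary \cite{dem}, while $n$ products reveal the matrix. The closest work is that of Dorn et al. \cite{dorn}, which covers randomized methods. If only values are available, they show that the coupling forces $\Omega(r\min\{r,\sqrt\kappa\})$ calls, where $r=\min\{n_x,n_y\}$. They observe that partial gradients expose the coupling in this example. Their bounds for the mixed oracle therefore use a known coupling, and do not exceed the order $n_y\sqrt{\kappa_y}$. They leave open the joint characterization of the two budgets.

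Our main result is that, in high dimension, deterministic methods cannot avoid the term $n_y\kappa$ until the number of gradients is almost \emph{quadratic} in $n_y$. The hard functions are small perturbations of a classical quadratic chain. The new ingredient is an interpolation lemma. It erases a bilinear term from the answers to nearly $n_y^2$ queries, placed at arbitrary scales, while hardly changing the Hessian. Three upper bounds show which parts of the statement are sharp, see Table~\ref{tab}. The methods of \cite{gladin} use random directions, so our lower bound concerns their deterministic counterparts. This restriction is necessary: we show that randomization reduces the dependence on $\kappa$ to a polylogarithmic one.

Section~\ref{sec:lower} contains the lower bounds, first for a large and then for a small outer dimension. Section~\ref{sec:upper} contains the upper bounds. The lemmas are proved in the appendix. Norms are Euclidean or spectral, and $C$ denotes an absolute constant whose value may change.

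\begin{table}[t]
\caption{Main results for $\kappa_x=\kappa_y=2$, $\kappa\ge4$, $\eps<2^{-10}$ and $n_x\le n_y$. Here $\Gamma=C_0\kappa^4/\eps$. The lower bound requires $n_x\ge\Gamma\ln n_y$ and $n_y\ge\Gamma\ln^7n_y$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l l||c c||}
\hline\hline
&&\multicolumn{2}{c||}{\bfseries Number of calls}\\
&&1-st order&0-th order\\
\hline\hline
\bfseries Deterministic&lower, Thm.~\ref{th:lower}&if $\le n_y^2/(\Gamma\ln^7n_y)$&$\Omega(n_y\kappa\ln(1/\eps))$\\
&upper, Thm.~\ref{th:det}(a)&$\widetilde O(\kappa^2)$&$O(n_y\kappa\ln(\kappa/\eps))$\\
&upper, Thm.~\ref{th:det}(b)&$n_y^2(\kappa/\eps)^{O(1)}$&$O(n_y\ln(\kappa/\eps))$\\
\hline
\bfseries Randomized&upper, \cite{gladin}&$\widetilde O(\kappa)$&$\widetilde O(n_y\kappa)$\\
&upper, Thm.~\ref{th:rand}&$\widetilde O(n_y)$&$\widetilde O(n_y)$\\
\hline\hline
\end{tabular}
\end{table}

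\section{Lower Bounds for Min-Max Saddle-Point Problems}\label{sec:lower}
We deal with the problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}g(x),\qquad g(x)=\max_{y\in\R^{n_y}}f(x,y).
\end{equation}
A point $\hat x\in\mathcal X$ is an \emph{$\eps$-solution} if $g(\hat x)-\min_{\mathcal X}g\le\eps$. A first-order call at $(x,y)$ returns $\nabla_xf(x,y)$, and a zeroth-order call returns $f(x,y)$. Both answers are exact. A method with \emph{budget} $(N_1,N_0)$ makes at most $N_1$ calls of the first kind and $N_0$ of the second on every run. It is \emph{deterministic} if each call and the output are functions of the earlier answers. These functions are arbitrary: there is no linear span assumption and no bound on the size or precision of the queries.

\subsection{Large dimension of the outer problem}\label{sec:large}
Here $\mathcal X=\R^{n_x}$, and the method knows the constants in the following assumptions:
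\begin{enumerate}
\item $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$;
\item $\nabla_xf$ is $L_{xx}$-Lipschitz in $x$, $\nabla_yf$ is $L_{yy}$-Lipschitz in $y$, and each of them is $L_{xy}$-Lipschitz in the other variable;
\item the saddle point $z^*=(x^*,y^*)$ satisfies $\mu_x\|x^*\|^2+\mu_y\|y^*\|^2\le1$.
\end{enumerate}
The first two assumptions are those of \cite{gladin}, and the third fixes the scale of $\eps$. After rescaling the variables we may and do assume that $\mu_x=\mu_y=1$. The three Lipschitz constants are then $\kappa_x,\kappa_y,\kappa$.

\begin{theorem}\label{th:lower}
There is an absolute constant $C_0$ with the following property. Let $\kappa_x,\kappa_y\ge2$, $\kappa\ge4$, $0<\eps<2^{-10}$ and $\Gamma=C_0\kappa^4/\eps$. Let $n_y\ge3$ and
\begin{equation}\label{dims}
n_x\ge\Gamma\ln n_y,\qquad n_y\ge\Gamma\ln^7n_y .
\end{equation}
If a deterministic method with budget $(N_1,N_0)$ finds an $\eps$-solution for every $f$ satisfying assumptions 1--3, then
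\[
N_0>\frac{n_y\kappa}{256}\ln\frac1\eps\qquad\text{or}\qquad N_1>\frac{n_y^2}{\Gamma\ln^7n_y}.
\]
\end{theorem}

\begin{remark}
When $n_y$ is large, the second threshold exceeds the first. The theorem then gives $N_0+N_1=\Omega(n_y\kappa\ln(1/\eps))$ for every deterministic method.
\end{remark}

We first describe the tools and the resisting oracle. The theorem is proved in the paragraph \emph{Analysis of the construction}.

\subsubsection{Hiding one bilinear term}
Gradients along a finely sampled path can be integrated, so many first-order calls with nearly the same $y$ can imitate a zeroth-order call. The following notion marks the places where this can happen.

\begin{definition}
Let $\mathcal G\subset\R^{n_x}\times\R^{n_y}$ be finite and $m\ge1$ an integer. A set $A\subset\R^{n_y}$ is \emph{$m$-dense} for $\mathcal G$ if $\dist(y,A)\le5\delta$ whenever more than $m$ points $(x',y')\in\mathcal G$ satisfy $\|y'-y\|\le\delta$.
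\end{definition}

\begin{lemma}\label{lem:dense}
Every finite $\mathcal G$ has an $m$-dense set consisting of at most $|\mathcal G|/m$ of its $y$-components.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $s(x)=\ip ax$ and $\ell(y)=\ip vy$, where $\|a\|\le2$ and $\|v\|=1$. Let $0\in X\subset\R^{n_x}$, $0\in A\subset Y\subset\R^{n_y}$ and $\mathcal G\subset\R^{n_x}\times Y$ be finite sets with $|Y|\le T$, where $T\ge3$. Suppose that, for some $\eta_x,\eta_y\in(0,1]$,
\begin{itemize}
\item $s$ is $\eta_x$-Lipschitz on $X$, and $\ell$ is $\eta_y$-Lipschitz on $Y$;
\item $A$ is $m$-dense for $\mathcal G$, and $\ell=0$ on $A$.
\end{itemize}
Then there is a differentiable $E:\R^{n_x}\times\R^{n_y}\to\R$ with $\nabla E(0,0)=0$ such that
\begin{align}
E(x,y)&=s(x)\ell(y)&&\text{on }(X\times Y)\cup(\R^{n_x}\times A),\label{hide0}\\
\nabla_xE(x,y)&=\ell(y)a&&\text{on }\mathcal G,\label{hide1}
\end{align}
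and $\nabla E$ is Lipschitz with constant $C(\eta_x+\eta_y\sqrt m\,\ln^3T)$.
\end{lemma}

The proof uses a dyadic decomposition in the manner of Whitney \cite{whitney}. The idea of using partitions of unity whose loss is logarithmic in the number of points is familiar from Lee and Naor \cite{leenaor}. The factor $\sqrt m$ explains the quadratic threshold. We shall have $\eta_y\approx n_y^{-1/2}$, so $m$ may be almost $n_y$. We can also make $v$ orthogonal to about $n_y$ points of $A$, and each of them accounts for $m$ first-order calls.

\subsubsection{The resisting oracle}
We use a resisting oracle in the sense of \cite{ny}, built on a quadratic chain as in \cite{nesterov,zhz}. Put
\[
K=\Big\lfloor\frac{\kappa}{16}\ln\frac1\eps\Big\rfloor,\quad b=\Big\lfloor\frac{n_y}4\Big\rfloor,\quad m=\Big\lceil\frac{4n_y}{\Gamma\ln^7n_y}\Big\rceil,\quad\gamma=\frac\kappa4,\quad\tau=\frac{\eps^{1/4}}3 .
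\]
Define $q\in(0,1)$ by $\gamma^2(1-q)^2=q$. Then $\ln(1/q)\le q^{-1/2}-q^{1/2}=4/\kappa$. Using also $\kappa\ln(1/\eps)\ge16$ and $\ln(1/\eps)\le4\eps^{-1/4}$, we get
\begin{equation}\label{Kbounds}
q^K\ge\eps^{1/4},\qquad \frac{\kappa}{32}\ln\frac1\eps\le K\le\frac{\kappa}{4}\eps^{-1/4}.
\end{equation}
The oracle will choose orthonormal vectors $u_1,\dots,u_{K+1}\in\R^{n_x}$, orthonormal vectors $v_1,\dots,v_K\in\R^{n_y}$ and functions $E_1,\dots,E_K$. Set $a_j=u_j-u_{j+1}$ for $j<K$, $a_K=u_K-\sqrt{1-q}\,u_{K+1}$, and
\[
f_j(x,y)=\frac32\bigg[\frac{\|x\|^2-\|y\|^2}2-\frac{\ip{u_1}x}{2\sqrt{1-q}}+\gamma\sum_{i=1}^j\big(\ip{a_i}x\ip{v_i}y-E_i(x,y)\big)\bigg].
\]

\begin{construction}\label{constr}
Fix a deterministic method with $N_0\le Kb$ and $N_1\le n_y^2/(\Gamma\ln^7n_y)$, and any unit vector $u_1$. Split the run into $K$ stages, some possibly empty. Stage $j<K$ ends after the $jb$-th zeroth-order call or when the method stops. Stage $K$ ends when the method has returned its output $\hat x$. During stage $j$, answer according to $f_{j-1}$. At the end of stage $j$, form the following sets, with $X_0=\{0\}$:
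\begin{itemize}
\item $\mathcal G_j$ consists of the points of all first-order calls so far;
\item $X_j$ consists of $0$ and the $x$-components of all zeroth-order calls so far;
\item $Y_j$ consists of $0$ and the $y$-components of all calls so far;
\item $A_j$ consists of $0$, the $y$-components of the zeroth-order calls of stage $j$, and the set given by Lemma~\ref{lem:dense} for $\mathcal G_j$.
\end{itemize}
Then make three choices.
\begin{enumerate}
\item Take a unit vector $v_j$ orthogonal to $A_j$ and to $v_1,\dots,v_{j-1}$ such that $\ip{v_j}{\cdot}$ is Lipschitz on $Y_j$ with constant $\eta_y=\sqrt{48\ln n_y/n_y}$.
\item Take a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$, and also to $\hat x$ if $j=K$, such that $\ip{u_{j+1}}{\cdot}$ is Lipschitz on $X_j$ with constant $\eta_x/2=\sqrt{24\ln n_y/n_x}$.
\item Take $E_j$ from Lemma~\ref{lem:hide} applied to $a_j,v_j,X_{j-1},Y_j,A_j,\mathcal G_j$.
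\end{enumerate}
\end{construction}

\subsubsection{Analysis of the construction}
For large $C_0$, conditions \eqref{dims} and \eqref{Kbounds} give $n_x,n_y\ge4(K+1)$ and $\eta_x,\eta_y\le1$. They also give $Kb\ge n_y\kappa\ln(1/\eps)/256$. It therefore suffices to show that $f=f_K$ satisfies assumptions 1--3 and that the method fails on it.

\smallskip\noindent\emph{The choices are possible.}
The sets $X_j$ and $Y_j$ have at most $1+N_0+N_1\le T:=n_y^2$ points. A uniform unit vector $v$ in a subspace of dimension $D$ satisfies
\[
\mathbb P\{|\ip vw|>t\|w\|\}\le2e^{-Dt^2/2}
\]
for each fixed $w$. By a union bound over differences, some such $v$ defines a functional that is $\sqrt{6\ln T/D}$-Lipschitz on a given set of at most $T$ points. The vector $v_j$ is subject to at most $b+N_1/m+K\le3n_y/4$ linear constraints, and $u_{j+1}$ to at most $K+1\le n_x/2$. This justifies the first two choices. Both $\ip{u_j}\cdot$ and $\ip{u_{j+1}}\cdot$ are $\eta_x/2$-Lipschitz on $X_{j-1}$, so Lemma~\ref{lem:hide} applies in the third.

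\smallskip\noindent\emph{The answers agree with $f$.}
Consider the term $\ip{a_j}x\ip{v_j}y-E_j(x,y)$. The zeroth-order calls of stage $j$ lie in $\R^{n_x}\times A_j$, and those of earlier stages lie in $X_{j-1}\times Y_j$. By \eqref{hide0}, the term vanishes at all of them. By \eqref{hide1}, its $x$-gradient vanishes at all first-order calls of stages $1,\dots,j$. Adding the term therefore changes no earlier answer. Hence the method, run on $f$, makes the same calls and returns the same $\hat x$.

\smallskip\noindent\emph{Assumptions 1 and 2 hold.}
By \eqref{dims}, $m\le5n_y/(\Gamma\ln^7n_y)$. Thus $\eta_x$ and $\eta_y\sqrt m\ln^3T$ are both at most $C/\sqrt\Gamma$. The gradient of $\gamma\sum_jE_j$ vanishes at the origin, and its Lipschitz constant is at most
\[
\frac{C\gamma K}{\sqrt\Gamma}\le\frac{C\eps^{1/4}}{16\sqrt{C_0}}\le\tau\le\frac13
\]
for large $C_0$. Since $\frac32(1-\tau)\ge1$ and $\frac32(1+\tau)\le2$, the function $f$ is $1$-strongly convex in $x$, $1$-strongly concave in $y$, and $2$-smooth in each block. Since $\|\sum_ja_jv_j^\top\|\le2$, its coupling constant is at most $\frac32(2\gamma+\tau)\le\kappa$.

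\smallskip\noindent\emph{Assumption 3 holds and the output is inaccurate.}
Let $f^\circ$ be $f$ with all $E_j$ deleted, and put
\[
x^\circ=\frac12\Big(\sqrt{1-q}\sum_{j=1}^Kq^{j-1}u_j+q^Ku_{K+1}\Big),\qquad y^\circ=\gamma\sum_{j=1}^K\ip{a_j}{x^\circ}v_j .
\]
For every $j\le K$ we have $\gamma^2\ip{a_j}{x^\circ}=q^j/(2\sqrt{1-q})$. Comparing coefficients gives
\[
x^\circ+\gamma^2\sum_{j=1}^K\ip{a_j}{x^\circ}a_j=\frac{u_1}{2\sqrt{1-q}} .
\]
So $z^\circ=(x^\circ,y^\circ)$ is the saddle point of $f^\circ$. The inner product of the last identity with $x^\circ$ yields $\|z^\circ\|^2=1/4$.

The operator $(\nabla_xf,-\nabla_yf)$ is $1$-strongly monotone, and its norm at $z^\circ$ is at most $\frac32\tau\|z^\circ\|=\eps^{1/4}/4$. Hence $\|z^*-z^\circ\|\le\eps^{1/4}/4$, and in particular $\|z^*\|\le1$. Finally, $\hat x\perp u_{K+1}$, so by \eqref{Kbounds}
\[
\|\hat x-x^*\|\ge\ip{u_{K+1}}{x^*}\ge\frac{q^K}2-\frac{\eps^{1/4}}4\ge\frac{\eps^{1/4}}4 .
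\]
As $g$ is $1$-strongly convex, $g(\hat x)-g(x^*)\ge\sqrt\eps/32>\eps$. This proves Theorem~\ref{th:lower}.\qed

\subsection{Small dimension of the outer problem}
We now take a subclass of the problems for which \cite{gladin} uses a cutting-plane method:
\begin{enumerate}
\item[(i)] $\mathcal X$ is the unit ball of $\R^{n_x}$;
\item[(ii)] $f$ is continuously differentiable, convex in $x$, and $1$-strongly concave and $2$-smooth in $y$;
\item[(iii)] on $\mathcal X$, the oscillation of $g$ and the norm of the inner maximizer are at most $n_x$.
\end{enumerate}
For this class their bounds are $N_1=\widetilde O(n_x)$ and $N_0=\widetilde O(n_xn_y)$. With such a number of gradients and $n_x$ well below $n_y$, a deterministic method cannot replace the factor $n_x$ in $N_0$ by logarithms.

\begin{corollary}
There is an absolute constant $C_1$ with the following property. Let $n_y\ge3$ and $C_1\ln n_y\le n_x\le n_y/\ln^6n_y$. If a deterministic method with $N_1\le n_y^2/(n_x\ln^6n_y)$ finds a $2^{-11}$-solution of every problem satisfying (i)--(iii), then
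\[
N_0=\Omega\big(n_y\,(n_x/\ln n_y)^{1/4}\big).
\]
\end{corollary}
\begin{proof}
Take $\eps=2^{-11}$ and $\kappa_x=\kappa_y=2$, and choose $\kappa$ so that $\Gamma=n_x/\ln n_y$. Then \eqref{dims} holds, and $\kappa\ge4$ for large $C_1$. Under assumptions 1--3 the unconstrained minimizer of $g$ lies in $\mathcal X$. The inner maximizer is $\kappa$-Lipschitz in $x$, and $g$ is $(2+\kappa^2)$-smooth. The quantities in (iii) are thus at most $4+2\kappa^2\le n_x$. So the method solves all problems covered by Theorem~\ref{th:lower}.\qed
\end{proof}

\begin{remark}
We do not know whether the exponent $1/4$ can be raised to $1$.
\end{remark}

\section{Upper Bounds for Min-Max Saddle-Point Problems}\label{sec:upper}
We return to assumptions 1--3 of Section~\ref{sec:large}, with arbitrary dimensions and $0<\eps\le1/2$. Put
\[
n=n_x+n_y,\quad\kappa_0=\max\{\kappa_x,\kappa_y\},\quad L=1+\kappa_0+\kappa,\quad F=(\nabla_xf,-\nabla_yf).
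\]
The operator $F$ is $1$-strongly monotone and $L$-Lipschitz. The function $g$ is smooth with constant $\kappa_x+\kappa^2\le L^2$, so any $\hat x$ with $\|\hat x-x^*\|\le\sqrt\eps/L$ is an $\eps$-solution. Forward differences give $\nabla_yf$ to any prescribed accuracy from $n_y+1$ values.

Two of the approaches below rely on a proximal point estimate with a relative error, of the kind studied by Solodov and Svaiter \cite{ss}.

\begin{lemma}\label{lem:prox}
Let $M\ge1$, $\lambda=2M^2$, $0<\nu\le\sqrt\eps/(2L)$ and $z_0=0$. Suppose that
\begin{equation}\label{prox}
\|F(z_{i+1})+\lambda(z_{i+1}-z_i)\|\le M\|z_{i+1}-z_i\|+\nu
\end{equation}
for all $i<k$. Then $\|z_k-z^*\|^2\le(\lambda/(1+\lambda))^k+2\nu^2$. In particular $\|z_k-z^*\|\le2$, and $O(M^2\ln(L/\eps))$ such steps give an $\eps$-solution.
\end{lemma}

\subsection{Deterministic methods}
\begin{approach}\label{ap:swap}
Maximize $h(y)=\min_xf(x,y)$ by the fast gradient method. To compute $\nabla h(y)$, minimize over $x$ by the same method and then take forward differences in $y$.
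\end{approach}

\begin{approach}\label{ap:int}
Write $F=F_1+F_2$, where $F_2(x,y)=(0,-\nabla_yf(0,y))$. Make proximal steps in which $F_2$ is evaluated once, by forward differences. Evaluate $F_1$ by integrating $\nabla_xf$.
\end{approach}

\begin{theorem}\label{th:det}
Under assumptions 1--3, an $\eps$-solution is found
\begin{enumerate}
\item[(a)] by Approach~\ref{ap:swap} with $N_0=O(n_yS)$ and $N_1=O(\sqrt{\kappa_x}\,S^2)$, where $S=\sqrt{\kappa_y+\kappa^2}\,\ln(L/\eps)$;
\item[(b)] by Approach~\ref{ap:int} with $N_0=O(n_y\kappa_y^2\ln(L/\eps))$ and $N_1\le n_y^2(L/\eps)^C$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:lower}, let $\kappa^2\ge\kappa_y$, $\ln L=O(\ln(1/\eps))$ and $n_y$ be large. By (a), the optimal total number of calls for deterministic methods is then $\Theta(n_y\kappa\ln(1/\eps))$. Part (b) shows that the exponent $2$ in Theorem~\ref{th:lower} cannot be increased. We have not determined how the threshold for $N_1$ depends on $\kappa$ and $\eps$.
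\end{remark}

\subsubsection{Analysis of Approach~\ref{ap:swap}}
The minimizer $x(y)$ of $f(\cdot,y)$ is $\kappa$-Lipschitz. The function $h$ is $1$-strongly concave, and $\nabla h(y)=\nabla_yf(x(y),y)$ is $(\kappa_y+\kappa^2)$-Lipschitz. With exact gradients, the fast gradient method with constant momentum \cite{nesterov} has iterates of norm $O(L)$ and comes within $\sqrt\eps/(3L^2)$ of $y^*$ in $O(S)$ steps.

A step is a Lipschitz map of the last two iterates, with an absolute constant. Gradient errors of size $e^{-CS}$ therefore move all iterates by at most $\sqrt\eps/(3L^2)$. A gradient of this accuracy costs $O(\sqrt{\kappa_x}\,S)$ first-order calls and $n_y+1$ values. At the last iterate $y$ we return a point within $\sqrt\eps/(3L)$ of $x(y)$. This point is within $\sqrt\eps/L$ of $x^*$.\qed

\subsubsection{Analysis of Approach~\ref{ap:int}}
We have $F_1=(\nabla_xf,-\nabla_y\Delta)$, where
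\[
\Delta(x,y)=f(x,y)-f(0,y)=\int_0^1\ip{\nabla_xf(tx,y)}x\,dt .
\]
A Riemann sum with $p$ nodes has error at most $\kappa_x\|x\|^2/p$. Since $\Delta$ is $2\kappa_y$-smooth in $y$, forward differences of these sums with step $\delta$ give $\nabla_y\Delta$ with error at most
\[
\sqrt{n_y}\,\Big(\kappa_y\delta+\frac{2\kappa_x\|x\|^2}{p\delta}\Big).
\]
For $\nu'\le1$ take $\delta=\nu'/(2\kappa_y\sqrt{n_y})$ and $p\ge8n_y\kappa_x\kappa_y\|x\|^2/\nu'^2$. This evaluates $F_1$ to accuracy $\nu'$ with $O(n_y^2L^2(1+\|x\|^2)/\nu'^2)$ first-order calls and no values.

Put $M=\kappa_y$, $\lambda=2M^2$ and $\nu=\sqrt\eps/(2L)$. At $z_i$, use $n_y+1$ values to find $w_i$ with $\|w_i-F_2(z_i)\|\le\nu/2$. Let
\[
G_i(z)=F_1(z)+w_i+\lambda(z-z_i).
\]
Since $F_2$ is $M$-Lipschitz, any $z_{i+1}$ with $\|G_i(z_{i+1})\|\le\nu/2$ satisfies \eqref{prox}. The operator $G_i$ is $1$-strongly monotone and Lipschitz with constant $L'=4L^2$. Its zero is within $\|G_i(z_i)\|\le2L+1$ of $z_i$.

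The map $z\mapsto z-G_i(z)/L'^2$ contracts by the factor $1-1/(2L'^2)$. Iterate it from $z_i$, evaluating $F_1$ to accuracy $\nu'=\nu/(8L')$. The iterates have norm $O(L)$, and after $O(L'^2\ln(L/\eps))$ steps they are within $4\nu'$ of the zero. This gives a suitable $z_{i+1}$, and Lemma~\ref{lem:prox} yields both counts in (b).\qed

\subsection{Randomized methods}
Construction~\ref{constr} hides a bilinear coupling on a finite set chosen by the method. It could not do so everywhere, because the smoothness of the two blocks forces every coupling to be close to a bilinear one.

\begin{lemma}\label{lem:rigid}
For $\nu\in(0,1)$ there is a matrix $B$ such that $\Phi(x,y)=f(x,y)-\ip x{By}$ satisfies
\[
\|\nabla\Phi(z)-\nabla\Phi(z')\|\le M_0\|z-z'\|+\nu,\qquad M_0=C\kappa_0\ln(nL/\nu),
\]
whenever $\|z\|,\|z'\|\le3L$.
\end{lemma}

The doubling argument behind this lemma is classical for Zygmund functions \cite{zygmund}, and a similar logarithm appears for quasi-linear maps \cite{kp}. The matrix $B$ can be estimated from gradients at random points.

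\begin{approach}\label{ap:rand}
Draw a standard Gaussian matrix $G\in\R^{n_y\times16n}$ with columns $e_i$, and put $t=1/(7\sqrt n)$. Let $W$ have columns $(\nabla_xf(0,te_i)-\nabla_xf(0,-te_i))/(2t)$. Set $\widehat B=WG^\top(GG^\top)^{-1}$ and $J(x,y)=(\widehat By,-\widehat B^\top x)$. Starting from $z_0=0$, iterate
\[
z_{i+1}=z_i-(\lambda I+J)^{-1}\widetilde F(z_i),
\]
where $\widetilde F$ is $F$ with $\nabla_yf$ replaced by forward differences, and $\lambda$ is specified below.
\end{approach}

\begin{theorem}\label{th:rand}
Under assumptions 1--3, Approach~\ref{ap:rand} finds an $\eps$-solution with probability at least $1-e^{-n}$, using
\[
N_1=O\big(n+\kappa_0^2\ln^3(nL/\eps)\big),\qquad N_0=O\big(n_y\kappa_0^2\ln^3(nL/\eps)\big).
\]
\end{theorem}

Substitution in Theorems~\ref{th:lower} and~\ref{th:rand} gives a polynomial gap between the two kinds of methods.

\begin{corollary}
Let $n_x=n_y=d$ be large, $\kappa_x=\kappa_y=2$, $\kappa=(d/\ln^7d)^{1/5}$ and $\eps=2^{-11}$. Under assumptions 1--3, every deterministic method needs $\Omega(d^{6/5}/\ln^{7/5}d)$ calls in total, while $O(d\ln^3d)$ calls suffice for a randomized method.
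\end{corollary}

\subsubsection{Analysis of Approach~\ref{ap:rand}}
Apply Lemma~\ref{lem:rigid} with $\nu=\sqrt\eps/(4nL)$. Write $W=BG+Z$, so that $Z$ has columns $(\nabla_x\Phi(0,te_i)-\nabla_x\Phi(0,-te_i))/(2t)$. With probability at least $1-2e^{-2n}$, all singular values of $G$ lie in $[\sqrt n,7\sqrt n]$ \cite[Corollary 5.35]{vershynin}. On this event $\|te_i\|\le1$ and $\|\widehat B-B\|\le\|Z\|/\sqrt n$.

Fix unit vectors $u\in\R^{n_x}$ and $w\in\R^{16n}$. The function
\[
\psi(y)=\inf_{\|y'\|\le1}\{\ip u{\nabla_x\Phi(0,y')}+M_0\|y-y'\|\}
\]
is $M_0$-Lipschitz, and on the unit ball it is within $\nu$ of $\ip u{\nabla_x\Phi(0,y)}$. On the event above, $\ip u{Zw}$ therefore differs by at most $4\sqrt n\,\nu/t\le4$ from
\[
\sum_iw_i\,\frac{\psi(te_i)-\psi(-te_i)}{2t}.
\]
This sum is an odd $M_0$-Lipschitz function of $G$. By Gaussian concentration, it exceeds $\theta M_0$ with probability at most $e^{-\theta^2/2}$. Take $\theta=C\sqrt n$ and a union bound over $1/4$-nets of the two spheres, which form at most $9^{17n}$ pairs. With probability at least $1-3e^{-2n}\ge1-e^{-n}$ we obtain $\|Z\|\le C_2M_0\sqrt n$ and $\|\widehat B-B\|\le C_2M_0$, where $C_2$ is absolute.

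Put $M=(1+C_2)M_0$ and $\lambda=2M^2$, and compute $\widetilde F$ to accuracy $\nu$. Suppose that $\|z_i-z^*\|\le2$. Since $J$ is skew-symmetric, $\|z_{i+1}-z_i\|\le(2L+1)/\lambda$, so both points have norm at most $3L$. The identity
\[
F(z_{i+1})+\lambda(z_{i+1}-z_i)=F(z_{i+1})-\widetilde F(z_i)-J(z_{i+1}-z_i)
\]
and Lemma~\ref{lem:rigid} give \eqref{prox} with $2\nu$ in place of $\nu$. By induction, Lemma~\ref{lem:prox} applies at every step. There are $O(M^2\ln(L/\eps))$ steps, each using one gradient and $n_y+1$ values. Computing $W$ takes $32n$ gradients.\qed

\appendix
\section{Proofs for Section~\ref{sec:lower}}

\subsubsection{Proof of Lemma~\ref{lem:dense}}
If $|\mathcal G|\le m$, the empty set works. Otherwise, around each $y$-component take the smallest closed ball containing more than $m$ of the $y$-components, counted with multiplicity. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. At most $|\mathcal G|/m$ balls are kept. Let $A$ be the set of their centers.

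Suppose that more than $m$ components lie within $\delta$ of $y$, and let $w$ be one of them. The ball around $w$ has radius at most $2\delta$ and meets a kept ball of radius at most $2\delta$. Hence $\dist(y,A)\le5\delta$.\qed

\subsubsection{Proof of Lemma~\ref{lem:hide}}
We use the regularization of Lasry and Lions \cite{ll}. If $\sigma$ is bounded and $\eta$-Lipschitz on a Euclidean space and $\lambda>0$, then
\[
z\mapsto\sup_w\inf_{w'}\Big\{\sigma(w')+\frac{\|w-w'\|^2}{2\lambda}-\frac{\|z-w\|^2}\lambda\Big\}
\]
is $\eta$-Lipschitz, is within $\lambda\eta^2/2$ of $\sigma$, and has a $2/\lambda$-Lipschitz gradient. Taking $\lambda=\delta/\eta$ and mollifying, we get a smooth $\tilde\sigma$ with
\begin{equation}\label{smoothing}
|\tilde\sigma-\sigma|\le\eta\delta,\qquad\|\nabla\tilde\sigma\|\le\eta,\qquad\|\nabla^2\tilde\sigma\|\le2\eta/\delta .
\end{equation}
Apply this at scale $\delta/8$ to $\min\{\dist(\cdot,S),2\delta\}$ and compose with a smooth step function. The result is a smooth $\chi$ with values in $[0,1]$ which equals $1$ where $\dist(\cdot,S)\le\delta/2$, equals $0$ where $\dist(\cdot,S)\ge\delta$, and satisfies $\|\nabla^j\chi\|\le C\delta^{-j}$. We call it a \emph{$\delta$-cutoff of $S$}. Here and below $j\in\{0,1,2\}$, and no constant depends on the dimension.

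Put $\delta_k=2^k$ for $k\in\mathbb Z$, $d(y)=\dist(y,Y)$ and $r(y)=\dist(y,A)$. Note that $d\le r$.

\smallskip\noindent\emph{Step 1: approximations of $s$.}
Extend $s|_X$ to a bounded $\eta_x$-Lipschitz function $\sigma$ on $\R^{n_x}$. Let $\sigma_k$ satisfy \eqref{smoothing} with $\eta=\eta_x$ and $\delta=\delta_k$. We take $\sigma_k=0$ as soon as $\eta_x\delta_k\ge\sup|\sigma|$. Then
\begin{equation}\label{sigma}
\|\nabla^j(\sigma_{k-1}-\sigma_k)\|\le C\eta_x\delta_k^{1-j}.
\end{equation}

\smallskip\noindent\emph{Step 2: approximations of $\ell$.}
Let $p_k(\cdot\,|\,y)$ be the probability distribution on $Y$ proportional to $\exp(-\|y-w\|^2/\delta_k^2)$, $w\in Y$. Let $\xi_k$ be a $12\delta_k$-cutoff of $A$, and put
\[
\psi_k(y)=\sum_{w\in Y}p_k(w\,|\,y)\ell(w),\qquad\varphi_k=(1-\xi_k)\psi_k .
\]
Thus $\varphi_k=0$ where $r\le6\delta_k$. Fix $y$, let $\bar y$ be a nearest point of $Y$, and define $\alpha_k=\alpha_k(y)$ by
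\[
\eta_y\alpha_k=\delta_k^{-1}|\varphi_k(y)-\ell(\bar y)|+\|\nabla\varphi_k(y)\|+\delta_k\|\nabla^2\varphi_k(y)\| .
\]
We claim that
\begin{equation}\label{activity}
\sum_{k:\ \delta_k\ge d(y)}\alpha_k\le C\ln^3T .
\end{equation}

Define $\beta_k$ in the same way as $\alpha_k$, with $\psi_k$ in place of $\varphi_k$. With expectations over $w\sim p_k(\cdot\,|\,y)$,
\begin{align*}
\nabla\psi_k&=2\delta_k^{-2}\,\mathbb E\big[(\ell(w)-\psi_k)(w-\mathbb Ew)\big],\\
\nabla^2\psi_k&=4\delta_k^{-4}\,\mathbb E\big[(\ell(w)-\psi_k)(w-\mathbb Ew)(w-\mathbb Ew)^\top\big].
\end{align*}
Also $|\ell(w)-\ell(\bar y)|\le\eta_y\|w-\bar y\|\le2\eta_y\|w-y\|$. H\"older's inequality gives
\[
\beta_k\le C\sum_{w\in Y}p_k(w\,|\,y)(t_{kw}+t_{kw}^3),\qquad t_{kw}=\|w-y\|/\delta_k .
\]
Let $w$ be the $i$-th nearest point of $Y$ to $y$. Nearer points have at least the same weight, so $p_k(w\,|\,y)\le1/i$. If $\delta_k\ge d(y)$, comparison with $\bar y$ also gives $p_k(w\,|\,y)\le\exp(1-t_{kw}^2)$. The number $t_{kw}$ halves when $k$ increases by one. Hence, for this $w$, the scales with $t_{kw}^2\le4\ln T$ contribute at most $Ci^{-1}\ln^{3/2}T$, and the others at most $CT^{-2}$. Summing over $i\le T$ proves \eqref{activity} for $\beta_k$.

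To pass to $\alpha_k$, note that $\ell=0$ on $A\subset Y$, so $|\ell(\bar y)|\le\eta_yr(\bar y)\le2\eta_yr(y)$.
\begin{itemize}
\item If $12\delta_k<r(y)$, then $\varphi_k=\psi_k$ near $y$, and $\alpha_k=\beta_k$.
\item If $6\delta_k>r(y)$, then $\varphi_k=0$ near $y$, and $\alpha_k\le2r(y)/\delta_k$. These terms sum to at most $24$.
\item At most two scales remain. For them, the product rule gives $\alpha_k\le C(1+\beta_k)$.
\end{itemize}
This proves \eqref{activity}. For $y\in Y$ it follows that $|\varphi_k(y)-\ell(y)|\le C\delta_k\ln^3T$ for all $k$, while $\varphi_k(y)=0$ for large $k$. Therefore
\begin{equation}\label{telescope}
\sum_{k\in\mathbb Z}(\varphi_k-\varphi_{k+1})(y)=\ell(y),\qquad y\in Y,
\end{equation}
and the series converges absolutely.

\smallskip\noindent\emph{Step 3: staircases.}
Put $s_k=s-\sigma_k$. Let $\chi_k$ be a $\delta_k$-cutoff of the set
\[
\{(\sqrt m\,s_k(x),y):(x,y)\in\mathcal G\}\subset\R\times\R^{n_y},
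\]
with $\chi_k=0$ if $\mathcal G$ is empty. Let $\omega_k$ be a $2\delta_k$-cutoff of $\{0\}\subset\R$. Define
\[
\theta_k(t,y)=1-(1-\omega_k(t))(1-\chi_k(\sqrt m\,t,y)),\qquad\Theta_k(t,y)=\int_0^t\theta_k(t',y)\,dt',
\]
and $H_k(x,y)=\Theta_k(s_k(x),y)$. We have $\theta_k=1$ for $|t|\le\delta_k$, and $|s_k|\le\delta_k$ on $X$. We also have $\theta_k(s_k(x),y)=1$ on $\mathcal G$. Consequently,
\begin{equation}\label{stair}
\sigma_k+H_k=s\ \text{ on }X\times\R^{n_y},\qquad\nabla_x(\sigma_k+H_k)=a\ \text{ on }\mathcal G .
\end{equation}

Suppose that $r(y)>5\delta_k$. Since $A$ is $m$-dense, at most $m$ points of $\mathcal G$ have their $y$-component within $\delta_k$ of $y$. So $\theta_k(\cdot,y)$ and its $y$-derivatives vanish outside a set of length $4\delta_k+m\cdot2\delta_k/\sqrt m\le6\sqrt m\,\delta_k$. This gives $\|\nabla_y^j\Theta_k\|\le C\sqrt m\,\delta_k^{1-j}$. Directly from the definition,
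\[
|\partial_t\Theta_k|\le1,\qquad\|\partial_t\nabla_y\Theta_k\|\le C/\delta_k,\qquad|\partial_t^2\Theta_k|\le C\sqrt m/\delta_k .
\]
As $\|\nabla s_k\|\le3$ and $\|\nabla^2s_k\|\le2/\delta_k$, the chain rule yields
\begin{equation}\label{H}
\|\nabla^jH_k(x,y)\|\le C\sqrt m\,\delta_k^{1-j}\qquad\text{if }r(y)>5\delta_k .
\end{equation}

\smallskip\noindent\emph{Step 4: the function $E$ and its smoothness.}
Let $\zeta_k$ be a $\delta_k$-cutoff of $Y$. Put $E=\sum_{k\in\mathbb Z}(P_k+Q_k)$, where
\begin{align*}
P_k(x,y)&=\zeta_k(y)\,(\ell-\varphi_k)(y)\,(\sigma_{k-1}-\sigma_k)(x),\\
Q_k(x,y)&=\zeta_k(y)\,(\varphi_k-\varphi_{k+1})(y)\,H_k(x,y).
\end{align*}
Both terms vanish identically for large $k$. Indeed, then $\sigma_{k-1}=\sigma_k=0$, and $r\le\delta_k+\operatorname{diam}Y\le6\delta_k$ on the support of $\zeta_k$.

Fix $(x,y)$. Terms with $\delta_k<d(y)$ vanish near this point, and so does $Q_k$ if $r(y)\le5\delta_k$. For the other terms we use \eqref{sigma}, \eqref{H} and the inequality $|\ell(y)-\varphi_k(y)|\le d(y)+\eta_y\delta_k\alpha_k$. They give
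\begin{align}
\|\nabla^jP_k\|&\le C\eta_x(1+\eta_y\alpha_k)\,\delta_k^{2-j},\label{P}\\
\|\nabla^jQ_k\|&\le C\eta_y\sqrt m\,(\alpha_k+\alpha_{k+1})\,\delta_k^{2-j}.\label{Q}
\end{align}
By \eqref{activity}, the series for $E$ and for $\nabla E$ converge uniformly. It thus suffices to bound the Hessians of the partial sums over $k\ge k_0$.

By \eqref{activity} and \eqref{Q}, the terms $Q_k$ contribute at most $C\eta_y\sqrt m\ln^3T$. For $P_k$, we use \eqref{P} on the at most two scales with $d(y)\le\delta_k\le2d(y)$. If $\delta_k>2d(y)$, then $\zeta_k=1$ near $y$. In that case the mixed block of $\nabla^2P_k$ contains the term $\nabla(\sigma_{k-1}-\sigma_k)v^\top$. Apart from this term and its transpose, $\nabla^2P_k$ has norm at most
\[
C\eta_x\big(d(y)/\delta_k+\eta_y\alpha_k\big).
\]
The distinguished terms telescope to a matrix of norm at most $\eta_x$, and the rest sum to at most $C\eta_x(1+\eta_y\ln^3T)$. Since $\eta_x\le1\le m$, the total is at most $C(\eta_x+\eta_y\sqrt m\ln^3T)$.

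\smallskip\noindent\emph{Step 5: interpolation.}
Let $y\in Y$, so that $\zeta_k(y)=1$ for all $k$. The series $\sum_k(\ell-\varphi_k)\sigma_{k-1}$ and $\sum_k(\ell-\varphi_k)\sigma_k$ converge absolutely. Shifting the index in the first one gives
\[
E(x,y)=\sum_k(\varphi_k-\varphi_{k+1})(y)\,\big(\sigma_k(x)+H_k(x,y)\big).
\]
Since $\|\nabla_x(\sigma_k+H_k)\|\le4$, we may differentiate termwise in $x$. Now \eqref{telescope} and \eqref{stair} give \eqref{hide1}, and they give \eqref{hide0} on $X\times Y$. If $y\in A$, then every $\varphi_k(y)$ is zero, so $E(x,y)=0=s(x)\ell(y)$.

Finally, for each $k$, in a neighborhood of $y=0$ we have $Q_k=0$ and $P_k=\ell(y)(\sigma_{k-1}-\sigma_k)(x)$. Summing the gradients gives $\nabla E(0,0)=(0,\sigma(0)v)=0$.\qed

\section{Proofs for Section~\ref{sec:upper}}

\subsubsection{Proof of Lemma~\ref{lem:prox}}
Put $r_i=\|z_i-z^*\|$ and $d_i=\|z_{i+1}-z_i\|$. Take the inner product of the vector in \eqref{prox} with $z_{i+1}-z^*$. Strong monotonicity gives
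\[
r_{i+1}^2+\frac\lambda2(r_{i+1}^2-r_i^2+d_i^2)\le(Md_i+\nu)r_{i+1}\le M^2d_i^2+\nu^2+\frac{r_{i+1}^2}2 .
\]
As $\lambda=2M^2$, this reads $(1+\lambda)r_{i+1}^2\le\lambda r_i^2+2\nu^2$. The claim follows by induction from $r_0\le1$.\qed

\subsubsection{Proof of Lemma~\ref{lem:rigid}}
Fix unit vectors $u\in\R^{n_x}$ and $v\in\R^{n_y}$. For $r>0$ and $z=(x,y)$ put
\[
D_r(z)=\frac{f(x+ru,y+rv)-f(x+ru,y)-f(x,y+rv)+f(x,y)}{r^2}.
\]
In $\nabla_xD_r$ pair the terms with equal second argument, and in $\nabla_yD_r$ those with equal first argument. This shows that both gradients have norm at most $2\kappa_0/r$. The number $D_{2r}(z)$ is the average of $D_r$ at the four points $z+(iru,jrv)$ with $i,j\in\{0,1\}$. Hence $|D_{2r}-D_r|\le2\kappa_0$. Doubling $k$ times, we obtain for all $z,z'$
\begin{equation}\label{doubling}
|D_r(z)-D_r(z')|\le4\kappa_0k+\frac{3\kappa_0\|z-z'\|}{2^kr}.
\end{equation}

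Let $\xi\sim\mathcal N(0,L^4I_n)$ and $\bar f(z)=\mathbb Ef(z+\xi)$. Let $B$ be the mixed block of $\nabla^2\bar f(0)$, so that $\|B\|\le\kappa$. By Gaussian integration by parts, the third derivatives of $\bar f$ along unit vectors are at most $L/L^2$ in absolute value. The number $\mathbb ED_r(\xi)$ is the average of $\partial_u\partial_v\bar f$ over a square of side $r$ with a corner at the origin. So it is within $9$ of $\ip u{Bv}$ when $r\le6L$.

Now put $z'=\xi$ in \eqref{doubling}, take expectations, and choose $k=\lceil C\ln(nL/\nu)\rceil$. For $\|z\|\le6L$ and $\nu/(4L)\le r\le6L$ this yields
\[
|D_r(z)-\ip u{Bv}|\le C\kappa_0\ln(nL/\nu).
\]
By Taylor's formula in one block, each of
\[
\frac{\ip u{\nabla_xf(x,y+rv)-\nabla_xf(x,y)}}r,\qquad\frac{\ip v{\nabla_yf(x+ru,y)-\nabla_yf(x,y)}}r
\]
is within $\kappa_0$ of $D_r(z)$. The matrix $B$ does not depend on $u$ and $v$. Hence a displacement of length $r$ in one block changes the gradient of $\Phi$ in the other block by at most $C\kappa_0r\ln(nL/\nu)$. For $r<\nu/(4L)$ the change is at most $2\kappa r\le\nu/2$. The gradient in the same block changes by at most $\kappa_0r$. Moving from $z$ to $z'$ one block at a time proves the lemma.\qed

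\end{document}
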